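# Feature Robust Optimal Transport Has a Doubly Logarithmic Integrality Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature robust optimal transport (FROT) looks for one transport plan that is cheap in each of $L$ feature groups. This plan is usually fractional, whereas a correspondence problem asks for a one-to-one matching. In this paper, we study how much a matching must lose. For metric costs, we show that every plan can be replaced by a single permutation whose cost in each group is larger by a factor $O((\log\log L)^5)$, regardless of the sample size and the dimension. A factor $\Omega(\log\log L/\log\log\log L)$ can be necessary. The integrality gap of the 1-feature robust Wasserstein distance is therefore $(\log\log L)^{\Theta(1)}$. By contrast, when the costs are $p$th powers of metrics with $p>1$, the worst-case factor is exactly $L$. Our proof reroutes the plan using a multiscale Steiner tree estimate and a fixed-point argument, and then rounds it with a barrier method.

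## 1 Introduction

Optimal transport (OT) is a natural tool for matching two sets of $n$ points. By Birkhoff's theorem, the linear program over transport plans has a permutation among its solutions, so the convex relaxation loses nothing.

Petrovich et al. [1] introduced FROT for data whose features come in $L$ groups, such as the layers of a neural network. FROT minimizes the largest of the $L$ group costs, and its main application is to match key points between images. However, Birkhoff's theorem no longer applies, because a maximum of linear functions need not be minimized at a vertex. This leaves a basic question: does a small FROT value imply that a good one-to-one correspondence exists?

Minimizing the sum of the group costs gives a matching within a factor $L$. For metric costs, recent work on thin matchings gives a factor $O(\log^2 n)$ [7, 9]. Arguments based on random sampling and a union bound over the groups do not go below $\log L/\log\log L$.

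In this paper, we show that the correct order for metric costs is doubly logarithmic in $L$. Specifically, we prove an upper bound $O((\log\log L)^5)$ that holds for arbitrary metrics and does not depend on $n$. We then give two synthetic examples. The first shows that doubly logarithmic growth, up to a triple logarithm, does occur. The second shows that the factor $L$ cannot be improved for the squared Euclidean cost.

## 2 Background

**FROT:** Let $V=X\sqcup Y$ consist of $n$ source and $n$ target points with uniform weights. We scale plans by $n$, so a plan $\Pi$ is a doubly stochastic matrix. Group $\ell$ defines a pseudometric $d_\ell$ on $V$. Every pseudometric can occur, since finite metrics embed isometrically in $\ell_\infty$. Up to this scaling, the feature robust Wasserstein distance of [1] is
$$\mathrm{FRWD}_p=\Big(\min_\Pi\max_{\ell\le L}\sum_{i,j}\pi_{ij}\,d_\ell(x_i,y_j)^p\Big)^{1/p}.$$
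Let $\mathrm{FRWD}^{\rm perm}_p$ be the same quantity with $\Pi$ restricted to permutation matrices. We write $\mathrm{gap}_p(L)$ for the supremum of $\mathrm{FRWD}^{\rm perm}_p/\mathrm{FRWD}_p$ over all instances with $L$ groups and nonzero value.

**Cuts and flows:** A *weight* is a nonnegative function $w$ on pairs of points. Put $\langle w,d\rangle=\sum_e w_e d(e)$. Let $\partial S$ be the set of pairs separated by $S$, and let $\delta_S$ be its indicator, which is a cut pseudometric. A weight $c$ is *1-connected* if $c(\partial S)\ge1$ for every nontrivial cut. The divergence of a flow is outflow minus inflow. We write $\lambda(t)=\log\log(16t)$, and $C$ denotes absolute constants.

We use four standard facts.

* **(F1)** Suppose that $b(V)=0$ and $|b(S)|\le w(\partial S)$ for all $S$. We then say that $w$ *carries* $b$. By max-flow min-cut, some flow $f$ with $|f|\le w$ has divergence $b$. It can be chosen integral if $b$ and $w$ are integral.
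* **(F2)** If $c$ is 1-connected, every pseudometric $d$ has diameter at most $\langle c,d\rangle$ and a spanning tree of length at most $2\langle c,d\rangle$. The first bound follows from (F1). The second follows from Kruskal's algorithm, because a partition into $q\ge2$ parts is crossed by weight at least $q/2$.
* **(F3)** For every pseudometric $d$ and nonempty $B\subseteq V$, there is a nonnegative combination $d'$ of cut pseudometrics with $d'\le d$ on $V$ and $d\le C\log(2|B|)\,d'$ on $B$ [15, 16].
* **(F4)** If $c$ is 1-connected on $N$ points, some spanning tree has at most $C\log(2N)\,c(\partial S)$ edges in each cut $\partial S$. This follows from Karger's sampling theorem [17].

## 3 Proposed Method

This section states the results and describes the construction. The proofs are in the Supplementary Material, except for the lower bounds, which are in Section 5.

### 3.1 Main Results

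**Theorem 1.** *For every plan $\Pi$ and all pseudometrics $d_1,\dots,d_L$, there is a permutation $\sigma$ such that*
$$\sum_{i=1}^n d_\ell(x_i,y_{\sigma(i)})\le C\,\lambda(L)^5\,\langle\Pi,d_\ell\rangle\qquad\text{for every }\ell.$$
*If all $d_\ell$ embed isometrically in $\ell_1$, as Euclidean distances do, the factor can be replaced by $C\lambda(\min\{n,L\})^4$.*

**Theorem 2.** *For all sufficiently large $L$,*
$$\frac1C\,\frac{\log\log L}{\log\log\log L}\le \mathrm{gap}_1(L)\le C(\log\log L)^5.$$
*For every $p>1$ and $L\ge1$, we have $\mathrm{gap}_p(L)=L^{1/p}$.*

### 3.2 Reduction to Connected Blocks

It suffices to find a cheap integral flow with divergence $\mathbf 1_X-\mathbf 1_Y$, because its paths can be shortcut to a matching. We first remove the dependence on $n$.

**Lemma 3.** *There are an integral flow $g$ and a flow $f$ on at most $2\min\{n,L\}$ points such that $g+f$ has divergence $\mathbf 1_X-\mathbf 1_Y$ and $\langle |g|+|f|,d_\ell\rangle\le3\langle\Pi,d_\ell\rangle$ for all $\ell$.*

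Next, we remove the small cuts of the fractional part.

**Lemma 4.** *Let $f$ be a flow with integral divergence $b$. The points can be partitioned into blocks $K$ with $b(K)=0$, each with a 1-connected weight $c^K$ on $K$ that carries $b|_K$, so that*
$$\sum_K\langle c^K,d\rangle\le42\langle|f|,d\rangle\qquad\text{for every pseudometric }d.$$

### 3.3 Rerouting and Rounding

For $e=\{u,v\}$, let $\chi_e=\mathbf 1_u-\mathbf 1_v$. For a positive definite matrix $D$, the *resistance* of $e$ is $R_D(e)=\chi_e^\top D^{-1}\chi_e$.

**Rerouting:** The main step replaces a block by one whose edges have small resistance with respect to a matrix that is small on cuts.

**Proposition 5.** *Let $c$ be 1-connected on $N\ge2$ points, and let $d_1,\dots,d_L$ be pseudometrics. There are a weight $w$, a matrix $D\succ0$, and $\Lambda\le C\lambda(N)^2$ such that, for all $S$ and $\ell$,*
$$c(\partial S)\le w(\partial S)\le7c(\partial S),\qquad \langle w,d_\ell\rangle\le7\langle c,d_\ell\rangle,$$
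$$\mathbf 1_S^\top D\mathbf 1_S+\sum_{e\in\partial S}w_eR_D(e)\le\Lambda\,c(\partial S).$$

The idea is as follows. Given one metric, we keep a long edge only if it cannot be replaced by an almost straight chain of shorter edges. The places where this happens have small total size over all scales, because each of them allows a Steiner tree to be shortened. Comparing the $O(\log N)$ scales along a binary tree costs only powers of $\log\log N$. It also makes the rerouting depend continuously on the metric, so Brouwer's theorem gives one rerouting that satisfies all constraints.

**Rounding:** Edges of small resistance can be rounded while controlling a matrix and $L$ linear costs together.

**Proposition 6.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $t_i\ge0$, $0<\|v_i\|^2\le\varepsilon_0$, $\sum_i t_iv_iv_i^\top\preceq I$, and $a_{\ell i}\in[0,1]$ for $\ell\le L$. Then there are integers $z_i\ge0$ with*
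$$\Big\|\sum_i(z_i-t_i)v_iv_i^\top\Big\|\le\frac12,\qquad \sum_i a_{\ell i}z_i\le C\Big(\sum_i a_{\ell i}t_i+\log 2L\Big)\quad\text{for all }\ell.$$

The linear bounds control the short edges of each $d_\ell$. Its long edges are described by a net of only $\operatorname{polylog}L$ points, so (F3) reduces them to cuts with distortion $O(\log\log L)$.

### 3.4 Application: Semantic Correspondence

Take two equally large, uniformly weighted sets of key points, and let $d_\ell$ be any distance between their features in layer $\ell$. By Theorem 1, one correspondence is within a factor $C\lambda(L)^5$ of the FROT plan in every layer. In particular, the FROT linear program estimates the value of the best min–max correspondence within this factor in polynomial time. By Theorem 2, this guarantee is lost if the distances are squared.

## 4 Related Work

**Min–max transport and assignment:** Other min–max transport problems appear in [2, 3]. For general costs, min–max assignment cannot be approximated within $\log^{1-\epsilon}L$ unless NP has quasi-polynomial algorithms [4]. Rounding methods for matchings with several budgets leave some points unmatched [5, 6]. Lemma 3 uses the extreme-point argument familiar from [6].

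**Thin matchings:** Anari, Charikar and Ramakrishnan [7] asked how well a matching can follow a plan on all cuts, and on all metrics. For cuts, Haqi and Oveis Gharan [8] obtained the factor $O(\log n\log\log n)$, and [9, Corollary 18] gives $O(\log n)$. Theorem 1 gives $O((\log\log n)^4)$ as a special case. Its general form does not follow from a bound on cuts alone, even a constant one. For the uniform plan on a bounded-degree expander, every matching is within a constant on all cuts, yet a typical matching loses $\Omega(\log n)$ in the graph metric.

**Techniques:** Anari and Oveis Gharan [10] introduced, for spanning trees, the strategy of lowering resistances with a matrix dominated on cuts and then applying the Kadison–Singer theorem [11]. The nuclear-norm duality that we use also comes from their work. Our summation over scales is in the spirit of Jones's traveling salesman theorem [12]. Without its linear costs, Proposition 6 follows from [11]. Our proof of it uses a barrier modeled on Lehner's formula [13], with concave reserves as in discrepancy walks [14]. To our recollection, such barriers also appear in recent algorithmic proofs of the Kadison–Singer theorem, and we claim no novelty for this device.

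## 5 Synthetic Examples

### 5.1 Metric Costs

For $k\ge3$, take a $k$-regular bipartite graph of girth greater than $2k$ with $n\le k^{Ck}$ vertices on each side. Such a graph is obtained from [18] by taking a bipartite double cover. Let $\Pi$ be $1/k$ on its edges.

We define one metric $d_\sigma$ for each permutation $\sigma$. There is at most one path with at most $k$ edges from $x_i$ to $y_{\sigma(i)}$. If it exists, mark one of its edges. Give marked edges length $k$ and the other edges length 1, and let $d_\sigma$ be the shortest-path metric. Then
$$\sum_i d_\sigma(x_i,y_{\sigma(i)})\ge nk,\qquad \langle\Pi,d_\sigma\rangle\le\frac{nk+nk}{k}=2n.$$
Thus $\mathrm{gap}_1(L)\ge k/2$ whenever $L\ge n!$. Since $\log\log n!\le Ck\log k$, this proves the lower bound in Theorem 2.

### 5.2 Powers of Metrics

Let $p>1$, and let the groups be the $L$ coordinates of $\mathbb R^L$. For $a\le L$ and $0\le i\le q$, put $z_{a,i}=e_a+(i/q)(\mathbf 1-e_a)$, where $e_a$ is the $a$th unit vector. Place a source at $0$, a target at $\mathbf 1$, and both a source and a target at each $z_{a,i}$ with $i<q$.

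Every target has a coordinate equal to 1. Hence every permutation pays at least 1 in some group for the source $0$. A plan can instead send mass $1/L$ along each chain $0,z_{a,0},\dots,z_{a,q}$ and leave the remaining mass in place. Its cost in each group is $(1+(L-1)q^{1-p})/L$. Letting $q\to\infty$ gives $\mathrm{gap}_p(L)\ge L^{1/p}$. The reverse inequality follows by applying Birkhoff's theorem to the sum of the costs.

## 6 Conclusion

For metric costs, the FROT relaxation is within $(\log\log L)^{\Theta(1)}$ of the best one-to-one correspondence in the worst case. For every higher power of the metric, the loss in cost can approach $L$. Two questions remain open. The exponent of $\log\log L$ lies between 1 and 5. Also, our proof establishes that the matching exists but does not give a polynomial-time algorithm for finding it.

---

# Supplementary Material

## Proof of Theorem 1

**One block.** Let $c$ be 1-connected on $N\ge2$ points, and take $w,D,\Lambda$ from Proposition 5. Put $T=4(1+\Lambda^2/\varepsilon_0)$. Let $t_e=Tw_e$ if $R_D(e)\le2\Lambda$, and $t_e=0$ otherwise. The omitted edges have $w$-weight at most $c(\partial S)/2$ in each cut, so
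$$\tfrac T2\,c(\partial S)\le t(\partial S)\le7T\,c(\partial S).$$
For $t_e>0$, define
$$v_e=\widehat D^{-1/2}\chi_e,\qquad \widehat D=\frac{2\Lambda}{\varepsilon_0}D+\sum_e t_e\chi_e\chi_e^\top .$$
These vectors satisfy the hypotheses of Proposition 6.

If $\langle c,d_\ell\rangle=0$, then $d_\ell$ vanishes on the block. Normalize the other $d_\ell$ so that $\langle c,d_\ell\rangle=1$. Put $\tau=1/(C_1\log2L)$ for a large constant $C_1$, and let $a_{\ell e}=\min\{d_\ell(e)/\tau,1\}$. Proposition 6 gives an integral weight $z$ with
$$|z(\partial S)-t(\partial S)|\le\tfrac12\mathbf 1_S^\top\widehat D\mathbf 1_S\le\tfrac12t(\partial S)+\frac{\Lambda^2}{\varepsilon_0}c(\partial S).$$
Together with the linear bounds, this gives
$$c(\partial S)\le z(\partial S)\le11T\,c(\partial S),\qquad \langle z,\min\{d_\ell,\tau\}\rangle\le CT.\tag{1}$$

Let $B$ be a maximal $\tau^2$-separated set for $d_\ell$. By (F2), $|B|\le1+4/\tau^2$. Take $d'\le d_\ell$ from (F3), with distortion $\Gamma\le C\log(1/\tau)$ on $B$. Moving both endpoints of a pair to $B$ shows that
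$$d_\ell\le\Gamma d'+(2+2\Gamma)\tau^2\le\Gamma d'+\tau/2$$
when $C_1$ is large. Hence $d_\ell\le2\Gamma d'+\min\{d_\ell,\tau\}$. By (1),
$$\langle z,d_\ell\rangle\le C\Gamma T\le C\lambda(L)\lambda(N)^4\langle c,d_\ell\rangle .$$
If $d_\ell$ embeds in $\ell_1$, it is a nonnegative combination of cuts, and the factor $\Gamma$ is unnecessary.

**Assembly.** Apply Lemma 3, apply Lemma 4 to $f$, and construct $z$ on each block with at least two points. By (1) and (F1), $z$ supports an integral flow with divergence $b|_K$. Adding these flows to $g$ gives an integral flow with divergence $\mathbf 1_X-\mathbf 1_Y$. It decomposes into cycles and $n$ paths from distinct sources to distinct targets. Match the two ends of each path. The triangle inequality and $N\le2\min\{n,L\}$ complete the proof. $\square$

## Proof of Lemma 3

Replace $\Pi$ by an extreme point of the polytope of plans with the same $L$ costs. Let $H$ be the bipartite graph formed by its entries in $(0,1)$. Every vertex of $H$ has degree at least two. The perturbations supported on $H$ with zero row and column sums form a space whose dimension is the cycle rank of $H$. By extremality, this rank is at most $L$. Thus $\sum_v(\deg v-2)\le2L$, and at most $2L$ vertices have degree three or more.

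Split $H$ at these vertices into paths and cycles. Along each, the entries alternate between $\theta$ and $1-\theta$ for some $\theta\le1/2$. Let $g$ send one unit from $X$ to $Y$ on the alternating class with value $1-\theta$, and on all entries equal to 1. The remainder $\Pi-g$ is a flow of constant value $\theta$ along each path or cycle. Discard the cycles and replace each path by one arc to obtain $f$. The cost bound follows from the triangle inequality and $1+\theta\le3(1-\theta)$. $\square$

## Proof of Lemma 4

We use induction on the number of points. Put $c=|f|$. Since $b$ is integral, $c(\partial A)<1$ implies $b(A)=0$.

Choose an inclusion-minimal nonempty set $S$ with $c(\partial S)\le1/2$, possibly the whole set. If $U\subseteq S$ is split into nonempty parts $A$ and $B$, minimality gives
$$c(A,B)=\tfrac12\big(c(\partial A)+c(\partial B)-c(\partial U)\big)>\tfrac12\big(1-c(\partial U)\big).\tag{2}$$
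In particular, every cut inside $S$ has weight greater than $1/4$.

**Narrow cuts form a chain.** Call a nonempty set $A\subsetneq S$ *narrow* if $c(A,S\setminus A)<0.3$. By minimality, both $A$ and $S\setminus A$ then have weight greater than $0.2$ to the outside of $S$. It follows that $c(\partial A)<0.6$, and that no three narrow sets are pairwise disjoint. By (2), splitting a narrow set costs more than $0.2$. Therefore a narrow cut cannot split both sides of another narrow cut.

Suppose that narrow sets exist, and take a minimal one, $A_1$. No narrow cut splits $A_1$, since one of its sides would be a proper subset of $A_1$. Consider two narrow sets containing $A_1$. Their union is not $S$, because $A_1$ and their complements in $S$ would be three disjoint narrow sets. Hence they are nested. The narrow sets containing $A_1$ thus form a chain $A_1\subset\dots\subset A_q$.

**Blocks.** Take the blocks $A_1,\ A_2\setminus A_1,\dots,\ S\setminus A_q$, or the single block $S$ if there is no narrow set. A middle block has weight less than $0.1$ to the outside of $S$. Hence every block has $c(\partial K)<0.7$ and $b(K)=0$. By (2), its internal cuts exceed $0.15$. For nonempty $A\subsetneq K$,
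$$|b(A)|\le\min\{c(\partial A),c(\partial(K\setminus A))\}\le c(A,K\setminus A)+0.35\le4c(A,K\setminus A).$$
Thus $c^K=7c|_K$ is 1-connected and carries $b|_K$.

**Removing $S$.** Multiply $c$ by $5/6$ inside the blocks. Every cut inside $S$ still has weight at least $1/4$, because narrow cuts are unchanged and the others had weight at least $0.3$. The flow entering $S$ equals the flow leaving it and is at most $1/4$. By (F1), it can be passed through $S$ within the reduced weights. Shortcutting gives a flow $f'$ on the remaining points, with divergence $b$ there, such that
$$\langle|f'|,d\rangle\le\langle|f|,d\rangle-\tfrac16\sum_{K\subseteq S}\langle c|_K,d\rangle .$$
Apply the induction hypothesis to $f'$. $\square$

## Proof of Proposition 5

In this section, $V$ denotes the $N$ points of the block.

### Two Steiner Tree Estimates

For a metric $\omega$ on $V$, regard each edge $e$ of the complete graph as an interval of length $\omega(e)$. Let $\mathrm{St}_\omega(S)$ be the least length of a tree in this metric graph that contains $S$. Define
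$$\Psi(\omega,r)=\max_{S\subseteq V}\big(\mathrm{St}_\omega(S)-r|S|\big).$$
This quantity is nondecreasing in $\omega$, nonincreasing in $r$, and lies in $[0,\mathrm{St}_\omega(V)]$.

**Lemma 7.** *Let $\omega\le\omega'$ and $0<\eta\le1$. Suppose that $q$ pairs satisfy $\omega(u_i,v_i)\le4s$ and $\omega'(u_i,v_i)\ge\omega(u_i,v_i)+\eta s$, and that $\omega(u_i,u_k)>20s$ for $i\ne k$. Then*
$$\eta sq\le10\big(\Psi(\omega',\eta s/20)-\Psi(\omega,s)\big).$$

*Proof.* Put $\xi=\eta s/5$, and let $S$ attain $\Psi(\omega,s)$. Let $\mathcal T$ be an optimal $\omega'$-tree containing $S$ and all the pairs. Let $\mathcal T_S$ be its minimal subtree containing $S$. The open $5s$-neighborhoods $O_i$ of $\{u_i,v_i\}$ in the $\omega'$-graph are disjoint. At most $2|S|$ of them contain a point of $S$ or a branch point of $\mathcal T_S$. We save length $\xi$ in each of the others.

If $\mathcal T\setminus\mathcal T_S$ has length at least $\xi$ in $O_i$, passing to $\mathcal T_S$ saves it. Otherwise, there are points $a,a'\in\mathcal T_S$ within $\xi$ of $u_i,v_i$, respectively. Their distance is at least $\omega(u_i,v_i)+3\xi$. Delete the initial arc of this length from the tree path from $a$ to $a'$, and add a new edge $aa'$ of length $\omega(u_i,v_i)+2\xi$. The deleted arc lies in $O_i$, so it contains no branch point and no point of $S$. The result is again a tree containing $S$. The other neighborhoods are untouched, so these exchanges can be made in succession.

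Finally, shrink the old edges to their $\omega$-lengths and realize each new edge by the path $a,u_i,v_i,a'$. This shows that $\mathrm{St}_\omega(S)\le\operatorname{length}(\mathcal T)-\xi(q-2|S|)$. Since $9\xi/4\le s$,
$$\Psi(\omega',\xi/4)\ge\operatorname{length}(\mathcal T)-\tfrac\xi4(|S|+2q)\ge\Psi(\omega,s)+\tfrac12\xi q.\qquad\square$$

**Lemma 8.** *Let $r\le R$. Suppose that $B$ is $r$-separated for $\omega$ and that each point of $B$ is within $R$ of $A\subseteq V$. Then*
$$r|B|\le32R|A|+4\big(\Psi(\omega,r/4)-\Psi(\omega,5R)\big).$$

*Proof.* We may assume $|B|\ge2$. Let $S$ attain $\Psi(\omega,5R)$, and let $\mathcal T$ be an optimal tree for $S\cup B$. Let $O$ be the union of the closed $2R$-balls centered in $A$. It contains the disjoint open $r/2$-balls around $B$, so it contains length at least $r|B|/2$ of $\mathcal T$.

Subdivide $\mathcal T$ where it enters or leaves $O$, and delete its edges inside $O$. Join each tree vertex in $O$ to a center within $2R$, and join any two centers within $4R$. This keeps $S$ connected. A minimal subtree containing $S$ has at most $|S|$ leaves, so the degrees of its centers sum to at most $2|A|+|S|$. Therefore
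$$\mathrm{St}_\omega(S)\le\operatorname{length}(\mathcal T)-\tfrac12r|B|+4R(2|A|+|S|).$$
Combine this with $\Psi(\omega,r/4)\ge\operatorname{length}(\mathcal T)-\frac r4(|S|+|B|)$. $\square$

### The Permitted Edges

Set
$$h=\lceil\log_2(2\log_2N)\rceil,\qquad J=2^h,\qquad \eta=\frac1{16h},\qquad s_j=2^{j-J}\quad(j\in\mathbb Z).$$
Then $s_0\le N^{-2}$ and $s_J=1$. For $1\le j\le J$, let $j^-$ be $j$ minus the largest power of two dividing $j$.

List $V$ as $o_1,\dots,o_N$ in depth-first order along the tree from (F4), and call this path the *tour*. By (F3), there is $Q$ with $6\le Q\le CJ^2$ such that the tour has length at most $Q\langle c,d\rangle$ in every pseudometric $d$. The tour stays fixed throughout the proof.

Now let $m$ be a metric with $\langle c,m\rangle=1$. Define $\omega_j$ as the shortest-path metric in which a step $e$ costs $m(e)$ if $m(e)\le s_j$, and $2m(e)$ otherwise. Thus $m\le\omega_{j+1}\le\omega_j\le2m$.

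Let $\tau_i$ be the $m$-length of the tour from $o_1$ to $o_i$, with $\tau_0=-\infty$ and $\tau_{N+1}=\infty$. Call $o_i$ a *$j$-anchor* if $(\tau_{i-1},\tau_{i+1})$ contains a multiple of $\eta s_j/Q$. Every point is within tour length $\eta s_j/Q$ of a $j$-anchor. For $j\le J$, there are at most $CQ^2/(\eta s_j)$ such anchors. Define
$$E_0=\{e:m(e)<4s_0\},$$
$$E_j=\{\text{pairs }e\text{ of }j\text{-anchors}:\ m(e)<4s_j,\ \ \omega_{j^-}(e)>m(e)+\eta s_j\}\qquad(1\le j\le J).$$
An edge of $E_0,\dots,E_J$ has *price* $m(e)$, and a tour edge has price $Qm(e)$. Let $\operatorname{pr}(u,v)$ be the least price of a path from $u$ to $v$ that uses these edges.

**Lemma 9.** *We have $\operatorname{pr}\le2m$.*

*Proof.* Let $\gamma_j=1+|j|/h\le2$, where $|j|$ is the number of ones in the binary expansion of $j$. We prove by induction on $j\le J$ that
$$m(u,v)\le3s_j\quad\Longrightarrow\quad\operatorname{pr}(u,v)\le\gamma_j\max\{m(u,v),s_j\}.\tag{3}$$
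The edges $E_0$ give the case $j=0$. Together with $E_0$, the statements (3) for indices up to $j$ imply $\operatorname{pr}\le2m$ on all pairs with $m\le3s_j$. By (F2), the case $j=J$ proves the lemma.

Let $j\ge1$ and $a=j^-$. First suppose that $\omega_a(u,v)>m(u,v)+2\eta s_j$. Move $u$ and $v$ to $j$-anchors along the tour. Each move has price at most $\eta s_j$ and length at most $\eta s_j/6$. The two anchors therefore form an edge of $E_j$, and $\operatorname{pr}(u,v)\le m(u,v)+3\eta s_j$.

Otherwise, take a shortest $\omega_a$-path. Its $m$-length is at most $m(u,v)+2\eta s_j$. Its *long* steps, those longer than $s_a$, have total length at most $2\eta s_j$. By induction, they can be replaced at price at most $4\eta s_j$.

Consider the maximal runs of the other steps. A run of length at least $s_a$ splits into pieces with lengths in $[s_a,3s_a]$. By (3), it can be replaced at price at most $\gamma_a$ times its length. If a shorter run is the whole path, (3) for $a$ finishes the proof. If not, each shorter run is adjacent to a long step. These runs then have total length at most $4\eta s_j$ and total price at most $8\eta s_j$. Hence
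$$\operatorname{pr}(u,v)\le\gamma_a\big(m(u,v)+2\eta s_j\big)+12\eta s_j\le(\gamma_a+16\eta)\max\{m(u,v),s_j\}.$$
Finally, $\gamma_a+16\eta=\gamma_j$. $\square$

A *design* is a tuple of weights $(w^{\rm tour},w^0,\dots,w^J)$ whose sum $w$ satisfies $w(\partial S)\ge c(\partial S)$ for all $S$. It is *admissible for $m$* if its parts are supported on the tour and on $E_0,\dots,E_J$, respectively, and
$$Q\langle w^{\rm tour},m\rangle+\sum_j\langle w^j,m\rangle<3.$$
Routing each edge of $c$ along a path from Lemma 9 gives an admissible design. The admissible designs for $m$ form a convex set.

Moreover, a design admissible for $m$ remains admissible for all nearby metrics. Indeed, being an anchor is an open condition, the defining inequalities are strict, and $\omega_j(e)$ is lower semicontinuous in $m$.

### A Nuclear Norm Bound

**Lemma 10.** *Let a design be admissible for $m$. Let $\Phi$ be a matrix with columns $\Phi_u$ such that $\|\Phi_u-\Phi_v\|^2\le2m(u,v)$. Let $M$ have columns $\sqrt{w_em(e)}\,\chi_e$. Then the nuclear norm satisfies $\|\Phi M\|_*\le Ch^2$.*

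*Proof.* The norm depends on $M$ only through $MM^\top$. We may therefore give each part of the design its own columns and use the triangle inequality. Bounding columns one at a time and applying Cauchy–Schwarz, the tour contributes at most $\sqrt{(3/Q)\cdot2Q}$. Likewise, $E_0$ contributes at most $C\sqrt{N^2s_0}\le C$.

For $j\ge1$, let $U_j$ be the set of endpoints of $E_j$, and let $A_j$ be a maximal subset of $U_j$ with pairwise distances greater than $20s_j$. The numbers $\Psi_j=\Psi(\omega_j,s_j)$ are nonincreasing and lie in $[0,4]$, by (F2). Apply Lemma 7 with $\omega=\omega_{j+2}$ and $\omega'=\omega_{j^-}$, noting that $\omega_{j+2}=m$ on $E_j$. This gives
$$\eta s_j|A_j|\le10(\Psi_{j'}-\Psi_{j+2}),\qquad j'=\min\{j^-,\ j-\lceil\log_2(20/\eta)\rceil\}.$$
The intervals $[j^-,j]$ have at most $h+1$ different lengths, and those of equal length are disjoint. Hence the intervals $[j',j+2]$ cover each point at most $Ch$ times. Telescoping gives
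$$\sum_js_j|A_j|\le Ch/\eta\le Ch^2.\tag{4}$$

Put $r_{ij}=2^{-i}s_j$ and $k=\lceil\log_2(JQ^2/\eta)\rceil\le Ch$. Choose nested maximal $r_{ij}$-separated subsets $B_{0j}\subseteq\dots\subseteq B_{kj}$ of $U_j$, and set $B_{k+1,j}=U_j$. For $i\le k$, apply Lemma 8 with $\omega=m$, $A=A_j$ and $R=20s_j$, and sum over $j$. Using (4) and telescoping again,
$$\sum_jr_{ij}|B_{ij}|\le Ch^2+C(i+9)\le Ch^2.\tag{5}$$
For $i=k+1$, the bound on the number of anchors makes the left side at most $C2^{-k}JQ^2/\eta\le C$.

Let $P_i(u)$ be a nearest point to $u$ in $B_{ij}$. For $\{u,v\}\in E_j$, write $\Phi_u-\Phi_v$ as the sum of the term $\Phi_{P_0u}-\Phi_{P_0v}$ and the terms
$$(\Phi_{P_iu}-\Phi_{P_{i-1}u})-(\Phi_{P_iv}-\Phi_{P_{i-1}v}),\qquad 1\le i\le k+1.$$
Term $i$ has squared norm at most $Cr_{ij}$ and lies in the span of $\{\Phi_x:x\in B_{ij}\}$. The corresponding weighted matrix thus has rank at most $|B_{ij}|$ and squared Frobenius norm at most $Cr_{ij}\langle w^j,m\rangle$. By Cauchy–Schwarz and (5), the total contribution is at most
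$$C\sum_{i=0}^{k+1}\sum_j\sqrt{r_{ij}|B_{ij}|\,\langle w^j,m\rangle}\le C(k+2)h\le Ch^2.\qquad\square$$

### The Fixed Point

Let $\mathcal D$ be the finite list of all nontrivial cut pseudometrics and all nonzero $d_\ell$, each scaled so that $\langle c,d\rangle=1$. Let $m_0$ be the discrete metric with the same scaling. For $\alpha$ in the probability simplex on $\mathcal D$, put
$$m_\alpha=\tfrac12m_0+\tfrac12\sum_{d\in\mathcal D}\alpha_d\,d.$$
By openness and convexity, a partition of unity gives a design that is continuous in $\alpha$ and admissible for $m_\alpha$. Denote its sum by $w(\alpha)$.

Let $\Phi$ have one row $\sqrt{\alpha_S/c(\partial S)}\,\mathbf 1_S^\top$ for each cut, where $\alpha_S$ is the weight of that cut. Then $\|\Phi\chi_e\|^2\le2m_\alpha(e)$, so Lemma 10 applies. Define
$$F_S=\frac{\mathbf 1_S^\top D\mathbf 1_S+\sum_{e\in\partial S}w_e(\alpha)R_D(e)}{c(\partial S)}.$$
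We have
$$\sum_S\alpha_SF_S\le2\big[\operatorname{tr}(\Phi D\Phi^\top)+\operatorname{tr}(M^\top D^{-1}M)\big].$$
The infimum of the bracket over $D\succ0$ is at most $2\|\Phi M\|_*$. To see this, put $A=\Phi^\top\Phi+\epsilon I$ and $B=MM^\top+\epsilon I$, take $D=A^{-1/2}(A^{1/2}BA^{1/2})^{1/2}A^{-1/2}$, and let $\epsilon\to0$.

Hence, for some $\Lambda_0\le Ch^2$ and every $\alpha$, there is $D\succ0$ with $\sum_S\alpha_SF_S<\Lambda_0$. This condition is open in $\alpha$ and convex in $D$. A second partition of unity gives a continuous choice $D(\alpha)$.

Define $H_d(\alpha)=\langle w(\alpha),d\rangle$, with $F_S/\Lambda_0$ added when $d$ is the cut $S$. These functions are continuous, and
$$\sum_d\alpha_dH_d(\alpha)<2\cdot3+1=7.\tag{6}$$
By Brouwer's theorem, the map
$$\alpha_d\mapsto\frac{\alpha_d+(H_d(\alpha)-7)_+}{1+\sum_{d'}(H_{d'}(\alpha)-7)_+}$$
has a fixed point. If some $H_d$ exceeded 7 there, then $\alpha$ would be proportional to $(H-7)_+$, contradicting (6). Thus $H_d\le7$ for every $d$, which proves Proposition 5 with $\Lambda=7\Lambda_0$. $\square$

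## Proof of Proposition 6

We first treat one binary digit.

**Lemma 11.** *Let $A_i=v_iv_i^\top$ with $v_i\in\mathbb R^N$, $0<\|v_i\|^2\le\varepsilon\le1$ and $\sum_iA_i\preceq2I$. Let $a_{\ell i}\in[0,1]$ and $0<\gamma\le1/20$. There are signs $x_i$ such that*
$$\Big\|\sum_ix_iA_i\Big\|\le C\sqrt\varepsilon,\qquad \sum_ia_{\ell i}x_i\le4\gamma\sum_ia_{\ell i}+\frac{\log L}{\gamma}+12\quad\text{for all }\ell.$$

*Proof.* **The barrier.** Put $\beta=10^4$, $\psi(x)=\beta(2-x^2)$ and $\mu=\varepsilon/N$. For $r\ge0$, define the lower semicontinuous function
$$g(x,r)=\min\{1,\ x+\psi(x)r\}\quad(|x|<1),\qquad g(\pm1,r)=\pm1.$$
For $x$ with coordinates in $[-1,1]$, call $(\kappa,y)$ *feasible* if $\kappa I-\sum_iy_iA_i$ is positive definite, with inverse $Z$, and
$$g(x_i,r_i)\le y_i\le1,\qquad r_i=v_i^\top Zv_i.$$
Let $P(x)$ be the minimum of $\kappa+\mu\operatorname{tr}Z$ over feasible pairs. The feasible triples $(x,\kappa,y)$ with bounded objective form a compact set. Hence the minimum exists and $P$ is lower semicontinuous.

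Since $y_i\ge x_i$, we have $\sum_ix_iA_i\preceq P(x)I$. With $\bar y=\sqrt{2\beta\varepsilon}$, the choice $y_i=\min\{1,\bar y\}$ and $\kappa=3\bar y$ shows that $P(0)\le C\sqrt\varepsilon$.

Suppose that $x$ has $k$ fractional coordinates. Say that a function is *locally controlled* at $x$ if there is a subspace of directions $\xi$ on these coordinates, of codimension at most $k/4+1$, along which its value at $x+t\xi$ is at most its value at $x$ for all small $|t|$.

**$P$ is locally controlled.** Take an optimal $(\kappa,y)$. Lowering any $y_i$ does not increase any $r_j$ and strictly decreases the objective. Thus $y_i=g(x_i,r_i)$ for all $i$. Let $\mathcal A=\{i:|x_i|<1,\ y_i<1\}$. We keep $y_i$ fixed outside $\mathcal A$, where the constraints remain valid when the fractional coordinates move. Below, all indices range over $\mathcal A$, and $\psi_i=\psi(x_i)$. We have
$$\psi_ir_i<2,\qquad r_i<2/\beta,\qquad|\psi_i'|\le2\beta.\tag{7}$$

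Our point minimizes the objective over $(\kappa,y_{\mathcal A})$ under the convex constraints $x_i+\psi_ir_i\le y_i$. Slater's condition holds for large $\kappa$. Hence there are multipliers $p_i\ge0$ with
$$p_j=v_j^\top\rho\,v_j,\qquad \rho=Z\Big(\mu I+\sum_ip_i\psi_iA_i\Big)Z.$$
Put $K_{ij}=(v_i^\top Zv_j)^2$. Then $p_j>\sum_ip_i\psi_iK_{ij}\ge0$, so the nonnegative matrix $(\psi_iK_{ij})$ has spectral radius less than one.

Keep $\kappa$ fixed and move $x$ to $x+t\xi$. By the implicit function theorem, the equations $y_i=x_i+\psi(x_i)r_i(y)$ have a smooth feasible solution $y(t)$. Its derivative $u=y'(0)$ is linear in $\xi$ and satisfies
$$u_i=(1+\psi_i'r_i)\xi_i+\psi_i(Ku)_i.\tag{8}$$
Write
$$\|u\|_p^2=\sum_ip_ir_iu_i^2,\qquad \Delta=\sum_iu_iA_i,\qquad q(u)=\operatorname{tr}(\rho\Delta Z\Delta).$$
The objective $\phi(t)$ along this curve equals the Lagrangian, which is stationary in $y$. Therefore
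$$\phi''(0)=2q(u)+2\sum_ip_i\psi_i'\xi_i(Ku)_i-2\beta\|\xi\|_p^2.\tag{9}$$

The form $q$ is positive semidefinite with diagonal entries $p_ir_i$. By its trace, $q(u)\le4\|u\|_p^2$ holds on a subspace of directions $\xi$ of codimension at most $k/4$. Also, $(Ku)_i=v_i^\top Z\Delta Zv_i$. Cauchy–Schwarz gives $(Ku)_i^2\le r_i\,v_i^\top Z\Delta Z\Delta Zv_i$, and so
$$\sum_i\frac{p_i\psi_i}{r_i}(Ku)_i^2\le q(u).\tag{10}$$

On this subspace, (7) and (10) give $\|(\psi_i(Ku)_i)_i\|_p\le4\beta^{-1/2}\|u\|_p$. Since $|1+\psi_i'r_i|\le5$, equation (8) yields $\|u\|_p\le6\|\xi\|_p$, and hence $q(u)\le144\|\xi\|_p^2$. By (10), the middle term of (9) is at most $4\sqrt\beta\,\|\xi\|_p\sqrt{q(u)}$. Thus
$$\phi''(0)\le(288+48\sqrt\beta-2\beta)\|\xi\|_p^2.$$
This is negative unless $\xi$ vanishes on $\mathcal A$, in which case $\phi$ is constant. Imposing the further linear condition $\phi'(0)=0$ proves the claim.

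**The linear costs.** Define
$$F(x)=\sum_\ell F_\ell(x),\qquad F_\ell(x)=\exp\sum_i\big(\gamma a_{\ell i}x_i-4\gamma^2a_{\ell i}^2x_i^2\big),$$
where $i$ again ranges over all coordinates. The Hessian of $F$ is $B-E$, where $E$ is diagonal with $E_{ii}=8\gamma^2\sum_\ell F_\ell a_{\ell i}^2$, and $B\succeq0$ satisfies
$$B_{ii}\le(1+8\gamma)^2\gamma^2\sum_\ell F_\ell a_{\ell i}^2\le E_{ii}/4.$$
Coordinates with $E_{ii}=0$ do not affect $F$. On the other fractional coordinates, $E^{-1/2}BE^{-1/2}$ has at most $k/4$ eigenvalues that are 1 or more. Removing these directions and requiring a zero first derivative shows that $F$ is locally controlled.

**Conclusion.** Maximize $\|x\|_2$ over the compact subset of the cube on which
$$P(x)\le P(0),\qquad P(-x)\le P(0),\qquad F(x)\le F(0)=L.$$
If $k>12$, the three subspaces contain a common direction $\xi\ne0$. Both points $x\pm t\xi$ then lie in the set for small $t$, contradicting maximality. Thus $k\le12$. Round these coordinates to the nearest signs. This changes the matrix sum by at most $12\varepsilon$ and each linear sum by at most 12. $\square$

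We now prove Proposition 6. Round the $t_i$ down to multiples of $2^{-q}$, with $q$ so large that the matrix sum changes by at most $1/4$. For $\theta=2^{-q},\dots,1/2$, consider the indices for which the current $t_i/\theta$ is odd. Apply Lemma 11 to the vectors $\sqrt\theta\,v_i$ with $\gamma=\sqrt\theta/20$, and replace $t_i$ by $t_i+\theta x_i$. All weights are now nonnegative multiples of $2\theta$.

This stage changes the matrix sum by at most $C\sqrt{\theta\varepsilon_0}$. For small $\varepsilon_0$, these changes total at most $1/4$. In particular, the current matrix sum stays below $2I$, so Lemma 11 applies at every stage. Each linear cost increases by at most
$$\sqrt\theta\,\Big(\tfrac15\sum_ia_{\ell i}t_i+20\log L+12\Big).$$
The sum of $\sqrt\theta$ over all stages is bounded by an absolute constant. The final integral weights therefore satisfy both conclusions. $\square$
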